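\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\A}{{\cal A}}
\newcommand{\ub}{\bar u}
\newcommand{\lb}{\bar\lambda}
\newcommand{\wb}{\bar w}
\newcommand{\mb}{\bar\mu}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\gph}{\mathrm{gph}\,}
\newcommand{\ssstar}{semismooth$^{*}$ }

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}

\title{Superlinear convergence of a semismooth* Newton method for obstacle and frictionless contact problems in Sobolev spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

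\begin{document}
\maketitle

{\footnotesize
{\bf Abstract.} We consider coercive linear second-order elliptic systems with a pointwise unilateral constraint, such as obstacle problems and frictionless Signorini problems. The normal-cone mapping of the constraint is shown to be semismooth$^*$ in $H^1$, in the directional sense, at every point of its graph. This leads to an active-set Newton method which converges locally q-superlinearly in $H^1$. Its approximation step solves constrained problems on a fixed cover by arbitrarily small patches. No maximum principle, strict complementarity or regularity of the contact set is needed. For the finite-difference Laplacian and a fixed patch size, a monotone variant reduces the error by a factor $\epsilon$ in $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ iterations, uniformly in the mesh size and the data, and this order is sharp for that variant. For the classical obstacle problem with a positive load and a smooth free boundary, the patch problems can be replaced by an explicit test. If the solution is also smooth up to the outer boundary and the start is sufficiently accurate, $O(\log\log(1/h))$ linear solves then give the error $O(h^2)$ on a grid of size $h$.

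{\bf Key words.} Newton method, semismoothness$^*$, obstacle problem, Signorini problem, superlinear convergence, mesh independence.

{\bf AMS Subject classification.} 49M15, 49J40, 65K15, 74M15.
}

\section{Introduction}
Active-set methods have long been a standard tool for obstacle and contact problems: one guesses the contact set, solves a linear boundary value problem and corrects the guess. Hinterm\"uller, Ito and Kunisch \cite{HIK02} identified the primal-dual active-set strategy as a semismooth Newton method. For control-constrained problems such methods converge superlinearly in function space and obey a mesh-independence principle \cite{HU04,Ul11}. This theory does not cover obstacle problems, whose multipliers must be treated as elements of $H^{-1}$, where the pointwise maximum is not available. One therefore regularizes the constraint \cite{IK03} or works on a fixed mesh, and in the latter case the iteration count grows under refinement, cf.\ \cite{PH26}.

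Gfrerer and Outrata \cite{GO21} proposed a Newton method for generalized equations (GEs) which does not require a reformulation as a nonsmooth equation. It linearizes the graph of the multifunction at a point supplied by an {\em approximation step}, and it rests on a property of this graph called {\em semismoothness$^*$}. Their theory, its application to contact problems \cite{GMOV23} and its semilocal version \cite{Ro26} are finite-dimensional. In that setting semismoothness$^*$ has a directional form and an equivalent $\epsilon$--$\delta$ form \cite[Definition 3.1, Proposition 3.2]{GO21}. We show that the directional form holds for unilateral constraints in $H^1$. It suffices for superlinear convergence if the approximation step makes the error directions relatively compact, and this can be achieved by solving the problem on small patches.

Some earlier results are closely related to ours. Mignot \cite{Mi76} and Haraux \cite{Ha77} proved the directional differentiability of the solution map, and we use a localized form of their argument. Christof and Wachsmuth \cite{CW23,CW23b} established the Newton differentiability of solution maps of scalar obstacle-type problems, see also \cite{CPU26}. Their approach starts from the pointwise convexity of the solution map, which comes from a comparison principle and is not available for elasticity. Alternating local nonlinear solves with a global linear correction is the idea behind truncated nonsmooth Newton multigrid \cite{GK09} and nonlinear Schwarz preconditioning \cite{CK02,DGKKM16}. For these constraints we know of no earlier proof that such a scheme converges superlinearly in function space, or superlinearly at a rate independent of the mesh.

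The paper is organized in the following manner. Section 2 describes the problem. In Section 3 we prove the semismoothness$^*$ of the normal-cone mapping and a compactness property of local solutions. Section 4 contains the main result, the local q-superlinear convergence in $H^1$ for coercive systems with bounded measurable coefficients and an arbitrary contact set. There we also obtain the Newton differentiability of the solution map under compact perturbations and, for symmetric problems, a globalization. Section 5 deals with discrete problems governed by an M-matrix, for which we give an explicit global superlinear rate that does not depend on the data. The patch problems in Sections 4 and 5 are again variational inequalities. In Section 6 we remove them for the classical obstacle problem with a smooth free boundary, so that an iteration consists of a pointwise test and one linear solve.

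We write $y^\pm:=\max\{\pm y,0\}$. The symbol $\norm{\cdot}$ denotes the $H^1$ norm or its dual norm, and $\norm{\cdot}_\infty$ the supremum norm. $N_K$ is the normal cone of convex analysis and $\widehat N_G$ the regular (Fr\'echet) normal cone. The letter $C$ stands for positive constants whose value may change from line to line.

\section{Preliminaries}
Let $\Omega\subset\R^n$ be a bounded Lipschitz domain, let $\Gamma_D\subseteq\partial\Omega$ be closed and put $X:=\overline\Omega\setminus\Gamma_D$. For an open set $U\subseteq\R^n$, let $Y(U)$ be the closure in $H^1(\Omega)$ of the Lipschitz functions on $\overline\Omega$ with compact support in $U\cap X$. We set
\[V(U):=Y(U)^m,\qquad Y:=Y(\R^n),\qquad V:=V(\R^n).\]
A {\em cut-off for $U$} is a Lipschitz function $\theta:\R^n\to[0,1]$ with compact support in $U$. It satisfies $\theta V\subseteq V(U)$, and for $\lambda\in V^*$ we define $\theta\lambda\in V^*$ by $\skalp{\theta\lambda,v}:=\skalp{\lambda,\theta v}$.

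Elements of $H^1(\Omega)$ are identified with their quasi-continuous representatives on $\overline\Omega$. In Sections 2--4 all pointwise relations between such functions are understood up to sets of capacity zero. We need two standard facts about the regular Dirichlet spaces $Y(U)$, see \cite[Sections 1.4, 2.1 and 2.2]{FOT11}.
\begin{enumerate}
\item[(P1)] The operations $\max$, $\min$ and multiplication by a Lipschitz function act pointwise and are norm continuous on $Y(U)$, and $\norm{\,|y|\,}=\norm{y}$. Every norm convergent sequence has a pointwise convergent subsequence.
\item[(P2)] Every nonnegative functional in $Y(U)^*$ has the form $y\mapsto\int y\,d\mu$, where $\mu$ is a nonnegative Radon measure on $U\cap X$ which vanishes on sets of capacity zero and satisfies $Y(U)\subseteq L^1(\mu)$.
\end{enumerate}

The following assumption is in force throughout Sections 2--4.
\begin{assumption}\label{AssData}
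The operator $\A:V\to V^*$ is given by
\[\skalp{\A u,v}=a(u,v)=\int_\Omega (v,\nabla v)^T\,\mathbb{C}(x)\,(u,\nabla u)\,dx\]
with a bounded measurable matrix function $\mathbb{C}$, and $a(v,v)\geq\kappa\norm{v}^2$ on $V$ for some $\kappa>0$. Further, $f\in V^*$, $\psi\in H^1(\Omega)$, the set $\Sigma$ is relatively closed in $X$, and $\nu:\overline\Omega\to\R^m$ is Lipschitz with $|\nu|=1$ on $\Sigma$. With the gap function $w(v):=\nu\cdot v-\psi$, the set
\[K:=\{v\in V\mid w(v)\geq0\mbox{ on }\Sigma\}\]
is nonempty.
\end{assumption}
We want to solve the GE
\begin{equation}\label{EqGE}
0\in\A u-f+N_K(u).
\end{equation}
By the Lions--Stampacchia theorem it has a unique solution $\ub$. We put $\lb:=\A\ub-f$ and $\wb:=w(\ub)$. The obstacle problem corresponds to $m=1$, $\nu=1$, $\Gamma_D=\partial\Omega$ and $\Sigma=\Omega$. In the frictionless Signorini problem, $m=n$, $a$ is the form of linear elasticity (possibly anisotropic and heterogeneous), $\Sigma$ is a $C^{1,1}$ part of the boundary and $\nu$ extends its inner normal.

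\begin{definition}
A pair $(u,\lambda)\in V\times V^*$ is {\em complementary in} the open set $U$ if $w(u)\geq0$ on $\Sigma\cap U$ and $\skalp{\lambda,v}\geq0$ for all $v\in V(U)$ with $w(u+v)\geq0$ on $\Sigma\cap U$.
\end{definition}
For $U=\R^n$ this means that $-\lambda\in N_K(u)$.

\begin{lemma}\label{LemMeasure}
Let $w(u)\geq 0$ on $\Sigma\cap U$. The pair $(u,\lambda)$ is complementary in $U$ if and only if there is a measure $\mu$ as in {\rm (P2)}, concentrated on $\{x\in\Sigma\cap U\mid w(u)(x)=0\}$, such that
\[\skalp{\lambda,v}=\int\nu\cdot v\,d\mu\quad\forall v\in V(U).\]
\end{lemma}
\begin{proof}
If $\mu$ exists, then $\skalp{\lambda,v}=\int w(u+v)\,d\mu$, which gives complementarity. Conversely, complementarity implies $\skalp{\lambda,v}\geq0$ whenever $v\in V(U)$ and $\nu\cdot v\geq0$ on $\Sigma\cap U$. Applying this to $\pm(v-(\nu\cdot v)\nu)$, we obtain $\skalp{\lambda,v}=\skalp{\lambda,(\nu\cdot v)\nu}$ on $V(U)$. By (P2), the functional $y\mapsto\skalp{\lambda,y\nu}$ is represented by a measure $\mu$. It vanishes on functions supported outside $\Sigma$, and so $\supp\mu\subseteq\Sigma$. Finally, let $\theta$ be a cut-off for $U\setminus\Gamma_D$. The choice $v=-\theta w(u)\nu$ is admissible and yields $\int\theta w(u)\,d\mu\leq0$. Hence $w(u)=0$ $\mu$-a.e.
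\end{proof}
We denote by $\mb$ the measure of $(\ub,\lb)$. This pair is complementary in every open set, with the corresponding restriction of $\mb$.

\section{On the semismoothness$^*$ of the normal-cone mapping}
\begin{definition}\label{DefSS}
A closed subset $G$ of a Hilbert space is {\em semismooth$^*$} at $\bar z\in G$ if $\skalp{z_k^*,d_k}\to0$ whenever $t_k\downarrow0$, the sequence $d_k$ converges in norm, $\bar z+t_kd_k\in G$, and $z_k^*\in\widehat N_G(\bar z+t_kd_k)$ is a bounded sequence. A multifunction is \ssstar at a point of its graph if the graph is \ssstar there.
\end{definition}
In finite dimensions this is \cite[Definition 3.1]{GO21}. The next statement is the key to our analysis. Along a convergent sequence of directions, it controls both the gap $\wb$ at points of spurious contact and the multiplier $\mb$ at points of missed contact. The proof compares each member of the sequence with a member at a coarser scale.

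\begin{proposition}\label{PropKey}
Let $(u_k,\lambda_k)$ be complementary in $U$ with measures $\mu_k$, let $\theta$ be a cut-off for $U$ and let $0<t_k\to0$. Put
\begin{equation}\label{EqQuot}
z_k:=(u_k-\ub)/t_k,\qquad\eta_k:=(\lambda_k-\lb)/t_k,
\end{equation}
and assume that $\theta z_k$ and $\theta\eta_k$ converge in norm. Then there are functions $c_k\to0$ in $Y$ and reals $\epsilon_k\to0$ such that for all large $k$
\begin{enumerate}
\item[(i)] $0\leq t_kc_k\leq\theta\wb$ and $t_k|\theta\nu\cdot z_k+c_k|\leq\theta w(u_k)$ on $\Sigma$;
\item[(ii)] $\int\theta|y|\,d\mb\leq\epsilon_kt_k\norm{y}$ for every $y\in Y$ with $\theta y=0$ $\mu_k$-a.e.
\end{enumerate}
\end{proposition}
\begin{proof}
For large $k$, let $j=j(k)$ be the largest index with $t_j\geq4t_k$. Then $j(k)\to\infty$. Put $\zeta_k:=\theta\nu\cdot z_k$ and
\[c_k:=\min\{\zeta_k^-,\,2|\zeta_k-\zeta_j|\}.\]
The sequence $\zeta_k$ converges in $Y$ to some $\zeta$, and (P1) gives $c_k\to\min\{\zeta^-,0\}=0$. On $\Sigma$ we have $\theta\wb\geq0$ and $\theta w(u_k)=\theta\wb+t_k\zeta_k\geq0$. Therefore
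\begin{equation}\label{EqNegPart}
t_k\zeta_k^-\leq\theta\wb\quad\mbox{on $\Sigma$ for all }k,
\end{equation}
which proves the first part of (i).

The second part is clear at points where $\zeta_k\geq0$ or $c_k=\zeta_k^-$. At any other point of $\Sigma$ we have $2|\zeta_k-\zeta_j|<\zeta_k^-$ and hence $\zeta_j^-\geq\zeta_k^-/2$. Inequality \eqref{EqNegPart} with the index $j$ yields $\theta\wb\geq t_j\zeta_j^-\geq2t_k\zeta_k^-$, and so
\[\theta w(u_k)=\theta\wb-t_k\zeta_k^-\geq t_k\zeta_k^-\geq t_k|\zeta_k+c_k|.\]

To prove (ii), put $I:=\int\theta|y|\,d\mb$ and $v:=|y|\nu$. By Lemma \ref{LemMeasure},
\[\skalp{\theta\eta_k,v}=-\frac I{t_k},\qquad\skalp{\theta\eta_j,v}\geq-\frac I{t_j}\geq-\frac I{4t_k}.\]
Subtracting, we get $3I/(4t_k)\leq\skalp{\theta\eta_j-\theta\eta_k,v}\leq C\norm{\theta\eta_j-\theta\eta_k}\norm{y}$, and $\norm{\theta\eta_j-\theta\eta_k}\to0$.
\end{proof}

\begin{theorem}\label{ThSS}
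The mapping $N_K:V\rightrightarrows V^*$ is \ssstar at every point of its graph.
\end{theorem}
\begin{proof}
It suffices to consider the set $G$ of pairs which are complementary in $\R^n$. Since $f$ is arbitrary, it also suffices to consider the point $(\ub,\lb)$. Let $(u_k,\lambda_k)\in G$ and $t_k\downarrow0$ be such that the quotients \eqref{EqQuot} converge, and let $(u_k^*,p_k)\in V^*\times V$ be bounded regular normals to $G$ at $(u_k,\lambda_k)$. We apply Proposition \ref{PropKey} with $U=\R^n$ and $\theta=1$ on $\overline\Omega$.

Put $v_k:=z_k+c_k\nu$. By (i), we have $0\leq w(u_k+sv_k)\leq2w(u_k)$ on $\Sigma$ for $|s|\leq t_k$, so that $(u_k+sv_k,\lambda_k)\in G$. It follows that $\skalp{u_k^*,v_k}=0$ and $\skalp{u_k^*,z_k}=-\skalp{u_k^*,c_k\nu}\to0$.

Next, the formula $\skalp{\xi_k,v}:=\int{\rm sign}(\nu\cdot p_k)\,\nu\cdot v\,d\mu_k$ defines an element of $V^*$, because the integral is bounded in modulus by $\skalp{\lambda_k,|\nu\cdot v|\nu}$. By Lemma \ref{LemMeasure}, $(u_k,\lambda_k+s\xi_k)\in G$ for $|s|\leq1$. Hence $\int|\nu\cdot p_k|\,d\mu_k=\skalp{\xi_k,p_k}=0$, and (ii) gives
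\[|\skalp{\eta_k,p_k}|\leq t_k^{-1}\int|\nu\cdot p_k|\,d\mb\to0.\qedhere\]
\end{proof}

In order to use Proposition \ref{PropKey} we need norm convergence of the quotients \eqref{EqQuot}. For local solutions of \eqref{EqGE}, it follows from weak convergence. The proof localizes the polyhedricity argument of \cite{Mi76,Ha77}.

\begin{proposition}\label{PropCompact}
Let $0<t_k\to0$, let $b_k\to b$ in $V^*$, and let $(u_k,\lambda_k)$ be complementary in $U$, where $\lambda_k=\A u_k-f-t_kb_k$. If the quotients $z_k$ in \eqref{EqQuot} converge weakly in $V$, then $\theta z_k$ and $\theta\eta_k$ converge in norm for every cut-off $\theta$ for $U$.
\end{proposition}
\begin{proof}
Let $z$ be the weak limit. Then $\eta_k=\A z_k-b_k$ converges weakly to $\eta:=\A z-b$. Put $\vartheta:=\theta^2$, $\zeta_k:=\nu\cdot z_k$ and $\zeta:=\nu\cdot z$. On $U$ we have $t_k\zeta_k=-\wb$ $\mu_k$-a.e.\ and $t_k\zeta_k=w(u_k)$ $\mb$-a.e. Consequently
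\begin{equation}\label{EqSign}
\skalp{\eta_k,\vartheta z_k}=-\alpha_k-\beta_k,\qquad\alpha_k:=t_k^{-2}\int\vartheta\wb\,d\mu_k\geq0,\quad\beta_k:=t_k^{-1}\int\vartheta|\zeta_k|\,d\mb\geq0,
\end{equation}
and both $\alpha_k$ and $\beta_k$ are bounded. The functional $y\mapsto\int\vartheta|y|\,d\mb$ is convex and continuous, and its values at $\zeta_k$ tend to $0$. By weak lower semicontinuity, $\vartheta\zeta=0$ $\mb$-a.e.

We claim that $\skalp{\eta,\vartheta z}\geq0$. By Mazur's lemma there are convex combinations $\xi_j$ of the $\zeta_k$ which converge to $\zeta$ in norm. Each of them satisfies $\xi_j\geq-C_j\wb$ on $\Sigma\cap U$ with some $C_j>0$. The functions $y_j:=\max\{\zeta,-\xi_j^-\}$ converge to $\zeta$ by (P1). They satisfy $|y_j|\leq|\zeta|$, so that $\vartheta y_j=0$ $\mb$-a.e., and $y_j\geq-C_j\wb$ on $\Sigma\cap U$. Therefore
\[\skalp{\eta_k,\vartheta y_j\nu}=t_k^{-1}\int\vartheta y_j\,d\mu_k\geq-C_jt_k\alpha_k.\]
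Letting first $k\to\infty$ and then $j\to\infty$, we obtain $\skalp{\eta,\vartheta\zeta\nu}\geq0$. Lemma \ref{LemMeasure} gives $\skalp{\eta_k,\vartheta z}=\skalp{\eta_k,\vartheta\zeta\nu}$ for all $k$, and the claim follows.

With $e_k:=z_k-z$, the claim and \eqref{EqSign} imply
\[\limsup_{k\to\infty}a(e_k,\vartheta e_k)=\limsup_{k\to\infty}\skalp{\eta_k-\eta,\vartheta e_k}\leq-\skalp{\eta,\vartheta z}\leq0.\]
In the difference $a(\theta e_k,\theta e_k)-a(e_k,\vartheta e_k)$ the terms quadratic in $\nabla e_k$ cancel. This difference is thus bounded in modulus by $C\norm{e_k}\norm{e_k}_{L^2}$, which tends to $0$ by Rellich's theorem. Coercivity now yields $\theta e_k\to0$.

Finally, choose a cut-off $\theta'$ for $U$ which equals $1$ near $\supp\theta$. Then $\theta'z_k$ converges by what we have just proved, and so does $\theta\eta_k=\theta\A(\theta'z_k)-\theta b_k$.
\end{proof}

\section{A \ssstar Newton method in $H^1$}
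For $A\subseteq\Sigma$ consider the closed subspace $V_A:=\{p\in V\mid\nu\cdot p=0\mbox{ on }A\}$. If some $v\in V$ satisfies $w(v)=0$ on $A$, then there is a unique $u_A\in V$ with
\begin{equation}\label{EqNewton}
w(u_A)=0\mbox{ on }A,\qquad a(u_A,p)=\skalp{f,p}\quad\forall p\in V_A.
\end{equation}
This linear problem is our {\em Newton step}. It is the counterpart of the linear system in \cite[Section 5]{GO21}. In contrast to the finite-dimensional case, we cannot take for $A$ the contact set of an arbitrary nearby point of $\gph N_K$.

\begin{example}
Let $\Omega=\Sigma$ be the unit disc in $\R^2$, $V=H^1_0(\Omega)$, $\A=-\Delta$, $f=1$, $\nu=1$ and $\psi=0$. Then $\ub=(1-|x|^2)/4$ and $\lb=0$. Let $u^r:=u_{A}$ for $A=\{|x|\leq r\}$. Since points have capacity zero, $u^r\to\ub$ as $r\downarrow0$. We have $(u^r,0)\in\gph N_K$, and the contact set of $u^r$ is $A$. Thus the Newton step at this point returns $u^r$ itself.\hfill$\triangle$
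\end{example}

In this example the error concentrates at a point, which is prevented by local solves. We fix compact sets $\omega_1,\ldots,\omega_N\subset\R^n$ whose interiors cover $\overline\Omega$, open sets $O_i\supset\omega_i$, and a Lipschitz partition of unity $\chi_1,\ldots,\chi_N$ on $\overline\Omega$ with $\supp\chi_i\subseteq\omega_i$. For $u_1,\ldots,u_N\in V$ we put
\begin{equation}\label{EqActive}
A(u_1,\ldots,u_N):=\bigcup_{i=1}^N\{x\in\Sigma\cap\omega_i\mid w(u_i)(x)=0\}.
\end{equation}

\begin{proposition}\label{PropNewton}
Let $B\subset V^*$ be compact. For every $\epsilon>0$ there is some $\delta>0$ with the following property. Assume that $0<t\leq\delta$ and that, for $i=1,\ldots,N$, we have $\norm{u_i-\ub}\leq t$ and $(u_i,\A u_i-f-tb_i)$ is complementary in $O_i$ for some $b_i\in B$. Then $u_A$ exists for $A=A(u_1,\ldots,u_N)$ and
\[\norm{u_A-\ub}\leq\epsilon t.\]
\end{proposition}
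\begin{proof}
Assume that the assertion fails for some $\epsilon>0$ along sequences $t_k\to0$, $u_{k,i}$ and $b_{k,i}$, and denote the sets \eqref{EqActive} by $A_k$. After passing to a subsequence, $b_{k,i}$ converges in norm and $z_{k,i}:=(u_{k,i}-\ub)/t_k$ converges weakly for each $i$. Let $\sigma_i$ be a cut-off for $O_i$ with $\sigma_i=1$ on $\omega_i$. By Proposition \ref{PropCompact}, we may apply Proposition \ref{PropKey} with $U=O_i$ and $\theta=\sigma_i$. We obtain $c_{k,i}\to0$ and $\epsilon_{k,i}\to0$, and we put $c_k:=\max_ic_{k,i}$. By (P1), $c_k\to0$ in $Y$.

By part (i) of Proposition \ref{PropKey}, $t_kc_k\leq\wb$ on $\Sigma$. At the points of $\Sigma\cap\omega_i$ where $w(u_{k,i})=0$, part (i) also gives $t_kc_{k,i}=-t_k\nu\cdot z_{k,i}=\wb$. Hence $t_kc_k=\wb$ on $A_k$, that is,
\[w(\ub-t_kc_k\nu)=0\quad\mbox{on }A_k.\]
Thus $u_{A_k}$ exists and $p_k:=u_{A_k}-\ub+t_kc_k\nu$ belongs to $V_{A_k}$.

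The function $\chi_i\nu\cdot p_k$ vanishes on $A_k$ and outside $\omega_i$. It therefore vanishes almost everywhere with respect to the measure associated with $u_{k,i}$ in $O_i$. Since $\sigma_i\chi_i=\chi_i$, part (ii) of Proposition \ref{PropKey} yields
\[|\skalp{\lb,p_k}|\leq\sum_{i=1}^N\int\sigma_i|\chi_i\nu\cdot p_k|\,d\mb\leq Ct_k\norm{p_k}\sum_{i=1}^N\epsilon_{k,i}.\]
From \eqref{EqNewton} we have $a(u_{A_k}-\ub,p_k)=-\skalp{\lb,p_k}$, and so
\[\kappa\norm{p_k}^2\leq a(p_k,p_k)=-\skalp{\lb,p_k}+t_ka(c_k\nu,p_k)\leq o(t_k)\norm{p_k}.\]
It follows that $\norm{u_{A_k}-\ub}\leq\norm{p_k}+Ct_k\norm{c_k}=o(t_k)$, a contradiction.
\end{proof}

A first consequence concerns the solution map $S:V^*\to V$, which assigns to $f$ the solution of \eqref{EqGE}. For $g\in V^*$, define $G_Ag\in V_A$ by $a(G_Ag,p)=\skalp{g,p}$ for all $p\in V_A$.

\begin{corollary}\label{CorND}
Let $Z$ be a Banach space which is compactly embedded in $V^*$. For $g\in Z$ let $A_g\subseteq\Sigma$ be the set where $w(S(f+g))=0$. Then
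\[\norm{S(f+g)-S(f)-G_{A_g}g}=o(\norm{g}_Z)\quad\mbox{as }\norm{g}_Z\to0.\]
\end{corollary}
\begin{proof}
Since $S$ is Lipschitz, $u_1:=S(f+g)$ satisfies $\norm{u_1-\ub}\leq t:=C\norm{g}_Z$. The elements $g/t$ lie in a fixed compact subset of $V^*$. Lemma \ref{LemMeasure} shows that $u_{A_g}=u_1-G_{A_g}g$. Now apply Proposition \ref{PropNewton} with $N=1$ and $O_1=\R^n$.
\end{proof}
In particular, the solution of the frictionless Signorini problem is a Newton differentiable function of the volume forces, from $L^2$ into $H^1$.

We now turn to the approximation step. The iterates $u_A$ need not belong to $K$, so we cannot simply use them as boundary data for local obstacle problems. We fix open sets $U_i$ and cut-offs $\theta_i$ for $U_i$ with $\theta_i=1$ on $O_i$. The $O_i$ are thus bounded from now on. The patches $U_i$ may have arbitrarily small diameter.

\begin{algorithm}[Approximation step]\label{AlgAppr}\mbox{ }Input: $v\in V$.\\
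1. For $i=1,\ldots,N$, put $K_i(v):=\{d\in V(U_i)\mid w(v+d)\geq0\mbox{ on }\Sigma\cap\supp\theta_i\}$ and compute $d_i\in K_i(v)$ such that
\begin{equation}\label{EqLocal}
a(d_i,d-d_i)+\skalp{\A v-f,\theta_i(d-d_i)}\geq0\quad\forall d\in K_i(v).
\end{equation}
2. Return $u_i(v):=v+d_i$, $i=1,\ldots,N$.
\end{algorithm}

\begin{proposition}\label{PropAppr}
For every $v\in V$ the problems \eqref{EqLocal} are uniquely solvable, the pair $(u_i(v),\A u_i(v)-f)$ is complementary in $O_i$, and
\[\norm{u_i(v)-\ub}\leq L\norm{v-\ub}\]
with a constant $L$ independent of $v$, $f$ and $\psi$.
\end{proposition}
\begin{proof}
Let $\theta_i'$ be a cut-off for $U_i$ which equals $1$ on $\supp\theta_i$. The closed convex set $K_i(v)$ contains $\hat d:=\theta_i'(\ub-v)$, and hence \eqref{EqLocal} has a unique solution. Write $u_i=u_i(v)$.

If $p\in V(O_i)$ and $w(u_i+p)\geq0$ on $\Sigma\cap O_i$, then $p$ vanishes outside $O_i$. Hence $d_i+p\in K_i(v)$ and $\theta_ip=p$, and \eqref{EqLocal} gives $\skalp{\A u_i-f,p}\geq0$. This proves complementarity.

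Further, $\theta_i(\hat d-d_i)=\theta_i(\ub-u_i)$ and $\skalp{\lb,\theta_i(\ub-u_i)}=-\int\theta_iw(u_i)\,d\mb\leq0$. Inserting $d=\hat d$ and $\A v-f=\A(v-\ub)+\lb$ into \eqref{EqLocal}, we obtain
\[\kappa\norm{d_i-\hat d}^2\leq a(\hat d,\hat d-d_i)+a(v-\ub,\theta_i(\hat d-d_i))\leq C\norm{v-\ub}\norm{d_i-\hat d}.\]
Since $\norm{\hat d}\leq C\norm{v-\ub}$, the estimate follows.
\end{proof}

\begin{algorithm}[Semismooth$^*$ Newton method for \eqref{EqGE}]\label{AlgNewton}\mbox{ }\\
1. Choose $v^{(0)}\in V$ and set $k:=0$.\\
2. Apply Algorithm \ref{AlgAppr} to $v^{(k)}$ and put $A:=A(u_1(v^{(k)}),\ldots,u_N(v^{(k)}))$.\\
3. Solve \eqref{EqNewton} and put $v^{(k+1)}:=u_A$.\\
4. Increase $k$ by one and return to 2.
\end{algorithm}
Step 3 is always well defined. Indeed, with $\sigma_i$ as in the proof of Proposition \ref{PropNewton}, the function $c:=\max_i(\sigma_i\nu\cdot(u_i-\ub))^-$ is at most $\wb$ on $\Sigma$ and equals $\wb$ on $A$. Thus $w(\ub-c\nu)=0$ on $A$. We denote the mapping $v^{(k)}\mapsto v^{(k+1)}$ by ${\cal N}$.

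\begin{theorem}\label{ThMain}
Under Assumption \ref{AssData} we have ${\cal N}(\ub)=\ub$ and
\[\norm{{\cal N}(v)-\ub}=o(\norm{v-\ub})\quad\mbox{as }v\to\ub\mbox{ in }V.\]
Consequently, for every starting point sufficiently close to $\ub$, Algorithm \ref{AlgNewton} either reaches $\ub$ or converges to it q-superlinearly in $H^1$.
\end{theorem}
\begin{proof}
By Proposition \ref{PropAppr}, we can apply Proposition \ref{PropNewton} with $B=\{0\}$ and any small $t>0$ such that $t\geq L\norm{v-\ub}$.
\end{proof}

Now let $a$ be symmetric, so that $\ub$ minimizes $J(v):=\frac12a(v,v)-\skalp{f,v}$ over $K$. The point ${\cal R}(v):=\sum_i\chi_iu_i(v)$ belongs to $K$ for every $v\in V$. This allows us to safeguard the method by a Schwarz iteration of the type studied in \cite{BTW03}.

\begin{theorem}\label{ThGlobal}
Let Assumption \ref{AssData} hold with a symmetric form $a$, and let $y^{(0)}\in K$. Given $y^{(k)}$, let $y^{(k+1)}$ be a point with the least value of $J$ among ${\cal R}({\cal N}(y^{(k)}))$ and the minimizers of $J$ over $K\cap(y^{(k)}+V(U_i))$, $i=1,\ldots,N$. Then $y^{(k)}\to\ub$, and $J(y^{(k)})-J(\ub)$ either vanishes for large $k$ or tends to $0$ q-superlinearly.
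\end{theorem}
\begin{proof}
For $y\in K$ we have
\[{\cal E}(y):=J(y)-J(\ub)=\tfrac12a(y-\ub,y-\ub)+\skalp{\lb,y-\ub}\geq\tfrac\kappa2\norm{y-\ub}^2.\]
Let $y=y^{(k)}$ and $s\in[0,1]$. The point $y+s\chi_i(\ub-y)$ belongs to $K\cap(y+V(U_i))$. Averaging over $i$ and using the convexity of $J$, we get
\[{\cal E}(y^{(k+1)})\leq{\cal E}(y)+\frac sN\skalp{\A y-f,\ub-y}+Cs^2\norm{y-\ub}^2\leq\Big(1-\frac sN+Cs^2\Big){\cal E}(y).\]
A small fixed $s$ shows that ${\cal E}(y^{(k)})\to0$.

Next, let $v\in V$ and let $\mu_i$ be the measure associated with $u_i=u_i(v)$ in $O_i$. Then
\[\skalp{\lb,\chi_i(u_i-\ub)}=-\int\chi_i\wb\,d\mu_i-a(u_i-\ub,\chi_i(u_i-\ub))\leq C\norm{v-\ub}^2.\]
Hence ${\cal E}({\cal R}(v))\leq C\norm{v-\ub}^2$. Theorem \ref{ThMain} now yields ${\cal E}(y^{(k+1)})=o(\norm{y^{(k)}-\ub}^2)=o({\cal E}(y^{(k)}))$.
\end{proof}

\section{A rate independent of the mesh and the data}
Theorem \ref{ThMain} is an asymptotic statement about one continuous problem. If a maximum principle is available, one can prove an explicit bound for discretized problems. Let $I$ be a finite set of nodes and let $M\in\R^{I\times I}$ be a nonsingular M-matrix. After subtracting the obstacle, the problem reads
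\begin{equation}\label{EqLCP}
u\geq0,\qquad Mu\geq f,\qquad u^T(Mu-f)=0.
\end{equation}
Here $f\in\R^I$ contains the load, the obstacle and the boundary values. We denote the unique solution again by $\ub$. Recall the maximum principle: if $My\leq0$ on $B\subseteq I$ and $y\leq0$ outside $B$, then $y\leq0$.

Let $\omega_1,\ldots,\omega_N$ now be a partition of $I$, and let $\omega_i\subseteq U_i\subseteq I$. For $v\in\R^I$, let $S_i(v)$ be the vector which equals $v$ outside $U_i$ and satisfies the complementarity conditions \eqref{EqLCP} at the nodes of $U_i$. For $A\subseteq I$, let $u_A$ be given by $u_A=0$ on $A$ and $Mu_A=f$ outside $A$. In order to obtain monotone iterates, we release a node as soon as one patch releases it.

\begin{algorithm}[Monotone variant for \eqref{EqLCP}]\label{AlgMon}\mbox{ }\\
1. Put $A_0:=I$, $v_0:=0$ and $k:=0$.\\
2. Put $A_{k+1}:=\{x\in I\mid S_i(v_k)(x)=0,\ i=1,\ldots,N\}$ and $v_{k+1}:=u_{A_{k+1}}$.\\
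3. Increase $k$ by one and return to 2.
\end{algorithm}

For $d\in\R^I$ define $y=E_i^Ad$ by
\[y=d\mbox{ outside }U_i,\qquad y=0\mbox{ on }U_i\cap A,\qquad My=0\mbox{ on }U_i\setminus A,\]
and put $(P^Ad)(x):=(E_i^Ad)(x)$ for $x\in\omega_i$. By the maximum principle, the matrices $E_i^A$ and $P^A$ are nonnegative and their entries increase when $A$ shrinks. The matrix $P:=P^\emptyset$ is the iteration matrix of a Schwarz method for the linear equation $Mu=f$. For $q:=M^{-1}{\bf 1}>0$, the restriction of $q-E_i^\emptyset q$ to $U_i$ is $(M_{U_iU_i})^{-1}{\bf 1}>0$. Thus $Pq<q$, and $(Id-P)^{-1}=\sum_{j\geq0}P^j$ is nonnegative. We set
\[G:=(Id-P)^{-1}P,\qquad\rho(y):=\max_{x\in I}G(x,y),\qquad\gamma:=\sum_{y\in I}\rho(y).\]
The number $\gamma$ depends only on $M$ and the patches.

\begin{theorem}\label{ThUniform}
For every $f\in\R^I$, the iterates of Algorithm \ref{AlgMon} increase to $\ub$ and satisfy
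\begin{equation}\label{EqRate}
\norm{v_{k+1}-\ub}_\infty\leq\gamma\Big(\frac{\gamma^2}k\Big)^{k/2}\norm{v_0-\ub}_\infty\quad\forall k\geq1.
\end{equation}
\end{theorem}
\begin{proof}
We use the following comparison principle. Suppose that $y\leq y'$ outside $B$, that $y'\geq0$ and $My'\geq f$ on $B$, and that $My\leq f$ on $B\cap\{y>0\}$. Then $y\leq y'$, as one sees by applying the maximum principle to $y-y'$ on $\{y>y'\}$.

The monotonicity is shown as for policy iteration, cf.\ \cite{BMZ09}. Call $v$ a subsolution if $v\geq0$ and $Mv\leq f$ on $\{v>0\}$. By comparison, a subsolution $v$ satisfies $v\leq\ub$ and $v\leq S_i(v)$. Since the off-diagonal entries of $M$ are nonpositive, $S_i(v)$ is then a subsolution, and so is the maximum of finitely many subsolutions. If $v_k$ is a subsolution, then $\hat v:=\max_iS_i(v_k)$ is a subsolution with zero set $A_{k+1}$, and the maximum principle gives $v_{k+1}\geq\hat v$. Thus $v_{k+1}$ is a subsolution as well. By induction,
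\begin{equation}\label{EqMon}
v_k\leq S_i(v_k)\leq v_{k+1}\leq\ub,\qquad A_k=\{v_k=0\}\supseteq A_{k+1}.
\end{equation}

Next, let $v\leq v'$ and $A\subseteq\{S_i(v')=0\}$. The comparison principle with $B=U_i\setminus A$, $y=S_i(v')$ and $y'=S_i(v)+E_i^A(v'-v)$ yields
\begin{equation}\label{EqConvex}
S_i(v')-S_i(v)\leq E_i^A(v'-v).
\end{equation}
Put $e_k:=\ub-v_k\geq0$ and define $r_k$ by $r_k:=S_i(v_k)-v_k$ on $\omega_i$. Since $S_i(\ub)=\ub$, inequality \eqref{EqConvex} with $A=\emptyset$ gives $e_k\leq Pe_k+r_k$. Hence
\begin{equation}\label{EqRes}
e_k\leq(Id-P)^{-1}r_k.
\end{equation}

For $k\geq1$ and $d:=v_k-v_{k-1}$ we claim that
\begin{equation}\label{EqClaim}
S_i(v_k)-v_k\leq\big(E_i^{A_{k+1}}-E_i^{A_k}\big)d.
\end{equation}
Both sides vanish outside $U_i$. On $U_i\setminus A_k$ we have $S_i(v_k)\geq v_k>0$, so the images of both sides under $M$ vanish there. On $U_i\cap A_k$ we have $v_k=S_i(v_{k-1})=0$ and $E_i^{A_k}d=0$, so that \eqref{EqClaim} holds there by \eqref{EqConvex} with $A=A_{k+1}$. The maximum principle proves the claim.

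Since $0\leq d\leq e_{k-1}$, the relations \eqref{EqRes} and \eqref{EqClaim} imply
\[e_k\leq Q_ke_{k-1},\qquad Q_k:=(Id-P)^{-1}\big(P^{A_{k+1}}-P^{A_k}\big)\geq0.\]
The sum of these matrices telescopes, and so $\sum_kQ_k\leq G$. We can therefore write $Q_k(x,y)=q_k(x,y)\rho(y)$ with $q_k\geq0$ and $\sum_kq_k\leq1$. Consider the seminorm $|e|_\rho:=(\sum_y\rho(y)e(y)^2)^{1/2}$. By the Cauchy--Schwarz inequality,
\[|e_k|_\rho\leq\tau_k|e_{k-1}|_\rho,\qquad\tau_k^2:=\sum_{x,y}q_k(x,y)^2\rho(x)\rho(y),\qquad\sum_k\tau_k^2\leq\gamma^2.\]
The arithmetic-geometric mean inequality gives $|e_k|_\rho\leq(\gamma^2/k)^{k/2}|e_0|_\rho$. It remains to note that $|e_0|_\rho\leq\sqrt\gamma\norm{e_0}_\infty$ and $\norm{e_{k+1}}_\infty\leq\sum_y\rho(y)e_k(y)\leq\sqrt\gamma\,|e_k|_\rho$.
\end{proof}
The passage from square-summable contraction factors to a rate of the form \eqref{EqRate} is familiar from quasi-Newton methods, cf.\ \cite{RN22}.

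We now apply the theorem to finite differences. Let $1/h\in\mathbb N$, let $I$ be any subset of $(0,1)^n\cap h\mathbb Z^n$, and let $M=-\Delta_h$, where $\Delta_h$ is the $(2n+1)$-point Laplacian with zero values outside $I$. Let $H\leq1$ be a positive multiple of $h$. As $\omega_i$ and $U_i$ we take the nodes in the cubes $a+[0,H)^n$ and $a+(-H,2H)^n$, respectively, where $a\in H\mathbb Z^n\cap[0,1)^n$.

\begin{corollary}\label{CorFD}
In this setting $\gamma\leq C_nH^{-n-2}$, where $C_n$ depends only on $n$. Consequently, as $\epsilon\downarrow0$, Algorithm \ref{AlgMon} reaches $\norm{v_k-\ub}_\infty\leq\epsilon\norm{v_0-\ub}_\infty$ within
\[O\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)\]
iterations, with constants which depend only on $n$ and $H$, and not on $h$, $I$ or $f$.
\end{corollary}
\begin{proof}
Let $\pi_i(x,y)$ be the discrete Poisson kernel of the full lattice cube defining $U_i$, and let $a_i$ be the corresponding point $a$. For $x\in\omega_i$, the maximum principle and the discrete Harnack inequality \cite[Section 6.3]{LL10} give $P(x,y)\leq\pi_i(x,y)\leq C_n\pi_i(a_i,y)$. Since $\sum_y\pi_i(a_i,y)=1$ and $N\leq(2/H)^n$, we obtain $\sum_y\max_xP(x,y)\leq C_nH^{-n}$.

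Now put $q(y):=n-|y|^2$ and fix $x\in\omega_i$. The function $\ell(y):=q(y)+|y-x|^2$ is affine and nonnegative on $[0,1]^n$, so that $M\ell\geq0$. Outside $U_i$ we have $\ell\geq q+H^2$. Hence $E_i^\emptyset(q+H^2{\bf 1})(x)\leq\ell(x)=q(x)$. This means that $H^2P{\bf 1}\leq(Id-P)q$, and so $G{\bf 1}\leq q/H^2$. The row sums of $(Id-P)^{-1}=Id+G$ are thus at most $1+n/H^2$, and
\[\gamma\leq(1+n/H^2)\sum_y\max_xP(x,y)\leq C_nH^{-n-2}.\]
For $k\geq\gamma^4$ the factor in \eqref{EqRate} is at most $\gamma k^{-k/4}$, which gives the iteration bound.
\end{proof}
For small patches the constant $\gamma$ is large, and \eqref{EqRate} becomes effective only after many iterations. By \eqref{EqMon} and \eqref{EqConvex}, however, we have $e_{k+1}\leq Pe_k$ from the start. The next example shows that the order in Corollary \ref{CorFD} cannot be improved for Algorithm \ref{AlgMon}.

\begin{example}
Let $n=1$, $H=1/4$, $k\geq1$ and $h=1/(4k+4)$, and identify the node $jh\in(0,1)$ with $j$. Put $\ub(j):=\min\{1,(h/8)^{k+1-j}\}$ and $f:=M\ub$. We claim that $1\leq j\leq k$ and $j,j+1\in A_l$ imply $j\in A_{l+1}$.

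The patches not containing $j$ leave $v_l(j)=0$ unchanged. A patch $U_i$ containing $j$ has the form $\{1,\ldots,b-1\}$ with $bh\in\{1/2,3/4\}$. The error $e_l$ equals the nondecreasing function $\ub$ on $A_l$, vanishes at the right endpoint and is affine in between. Hence $e_l(b)\geq\ub(j+1)/4$. The affine function $\ell(x):=(x-j+1)\ub(j)$ is nonpositive for $x<j$, equals $\ub(j)$ at $j$, and is at most $\ub(j)/h=\ub(j+1)/8$ at all nodes. Therefore $y':=\ub-\ell$ satisfies $y'\geq0$, $My'\geq f$ on $U_i$ and $y'(b)\geq v_l(b)$. By comparison on $U_i$, we get $S_i(v_l)(j)\leq y'(j)=0$, and the claim follows.

By induction, $1\in A_k$. Since $\norm{e_0}_\infty=1$, we arrive at
\[\norm{e_k}_\infty\geq\ub(1)=(32(k+1))^{-k}\norm{e_0}_\infty.\]
Thus the worst-case iteration count over all meshes and data has exactly the order $\log(1/\epsilon)/\log\log(1/\epsilon)$.\hfill$\triangle$
\end{example}

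\section{An explicit approximation step}
The patch problems serve to resolve the unknown local structure of the contact set. If the free boundary is smooth, this structure is known in advance. Consider the classical obstacle problem
\begin{equation}\label{EqClass}
\ub\geq0,\qquad\Delta\ub\leq g,\qquad\ub\,(g-\Delta\ub)=0\quad\mbox{in }\Omega
\end{equation}
with prescribed boundary values, and put $\Lambda:=\{\ub=0\}$. We treat the continuous problem and its discretization simultaneously. For $h=0$, let $\Omega_0:=\Omega$ and $\Delta_0:=\Delta$. For $h>0$, let $\Omega=(0,1)^n$, $1/h\in\mathbb N$ and $\Omega_h:=\Omega\cap h\mathbb Z^n$. In both cases $\ub$ denotes the solution of the continuous problem, and $\norm{\cdot}_\infty$ is the supremum over $\Omega_h$.

\begin{assumption}\label{AssReg}
The function $g$ is Lipschitz and positive on $\overline\Omega$. The solution $\ub\in H^1(\Omega)\cap C(\overline\Omega)\cap C^1(\Omega)$ is positive on $\partial\Omega$. The set $\Lambda$ is the closure of a nonempty open set with a $C^3$ boundary, and $\ub$ is of class $C^3$ in $\Omega\setminus\Lambda$ up to $\partial\Lambda$. If $h>0$, then in addition $\ub\in C^4(\overline\Omega\setminus{\rm int}\,\Lambda)$.
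\end{assumption}
For smooth positive $g$, the smoothness required near $\partial\Lambda$ holds if the free boundary has no singular points \cite{Ca77,KN77}. This is the generic situation for $n\leq4$. For instance, if $\Omega$ is a ball, $g$ is constant and the boundary values are $\varphi+t$ with a positive continuous $\varphi$, then there are no singular points for almost every $t>0$ \cite{FRS20}.

For a compact set $A\subset\Omega_h$, let $u_A$ solve $\Delta_hu_A=g$ in $\Omega_h\setminus A$, with $u_A=0$ on $A$ and the prescribed values on $\partial\Omega$. For $h=0$ we take the $H^1$ solution, represented by the function which vanishes on $A$ and is continuous in $\Omega\setminus A$. Let $e_1,\ldots,e_n$ denote the unit vectors. For a width $R>0$, which is a multiple of $h$ if $h>0$, we put
\[T_Rv(y):=\sum_{j=1}^n\big(v(y+Re_j)+v(y-Re_j)\big).\]
Let $A_R(v)$ be the closure of the set of all $y\in\Omega_h$ such that the $2n$ points $y\pm Re_j$ belong to $\Omega_h$ and
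\begin{equation}\label{EqTest}
T_Rv(y)\leq\tfrac12g(y)R^2.
\end{equation}
This threshold is the value of $T_R$ at a free boundary point of a half-space solution, whatever the orientation of the half-space.

\begin{algorithm}[Newton method with an explicit approximation step]\label{AlgExpl}\mbox{ }\\
1. Choose $q\in(1,4/3)$, $R_0\in(0,1)$ and a function $v_0$ on $\Omega_h$, and set $k:=0$.\\
2. Put $r_k:=\max\{R_0^{\,q^k},\sqrt h\}$, and let $R$ be $r_k$, rounded up to a multiple of $h$ if $h>0$.\\
3. Put $A:=A_R(v_k)$ and $v_{k+1}:=u_A$.\\
4. Increase $k$ by one and return to 2.
\end{algorithm}
The shrinking width plays the role of the smoothing parameter in a Nash--Moser iteration, a tool applied to \eqref{EqClass} in \cite{Sch75}. Let $s$ be the signed distance to $\partial\Lambda$, positive outside $\Lambda$. The constants below depend on the continuous problem but not on $h$.

\begin{lemma}\label{LemTest}
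Under Assumption \ref{AssReg}, if $R$ is sufficiently small and $\norm{v-\ub}_\infty\leq R^3$, then
\[\{s\leq-CR^2\}\cap\Omega_h\subseteq A_R(v)\subseteq\{s\leq CR^2\}.\]
\end{lemma}
\begin{proof}
We have $|T_Rv-T_R\ub|\leq2nR^3$. Since $\ub$ and $\nabla\ub$ vanish on $\partial\Lambda$ and $\Delta\ub=g$ outside $\Lambda$, we have $\ub=\frac12g(s^+)^2+O((s^+)^3)$ near $\partial\Lambda$. It follows that $\ub\geq c(s^+)^2$ on $\overline\Omega$ for some $c>0$. Fix $b\geq2$ with $c(b-1)^2\geq\max g$.

If $s(y)\leq-R$, then $T_R\ub(y)=0$ and \eqref{EqTest} holds. If $s(y)\geq bR$ and the points $y\pm Re_j$ belong to $\Omega_h$, then $T_R\ub(y)\geq g(y)R^2$ and \eqref{EqTest} fails. In the remaining case put $\xi:=\nabla s(y)$, a unit vector. From $s(y\pm Re_j)=s(y)\pm R\xi_j+O(R^2)$ we obtain
\[T_Rv(y)=\tfrac12g(y)R^2\phi\big(s(y)/R\big)+O(R^3),\qquad\phi(\tau):=\sum_{j=1}^n\Big(\big((\tau+|\xi_j|)^+\big)^2+\big((\tau-|\xi_j|)^+\big)^2\Big).\]
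For $\tau\geq0$ we have $\phi(\tau)\geq1+2\tau$, because $\sum_j|\xi_j|\geq1$. For $-1\leq\tau\leq0$ we have $(\tau+|\xi_j|)^+\leq(1+\tau)|\xi_j|$ and thus $\phi(\tau)\leq(1+\tau)^2\leq1+\tau$. Hence \eqref{EqTest} fails for $s(y)>CR^2$ and holds for $s(y)\leq-CR^2$.
\end{proof}

\begin{lemma}\label{LemQuad}
Under Assumption \ref{AssReg}, if $\sigma>0$, $\sigma+h$ is sufficiently small and $\{s\leq-\sigma\}\cap\Omega_h\subseteq A\subseteq\{s\leq\sigma\}$, then $\norm{u_A-\ub}_\infty\leq C(\sigma+h)^2$.
\end{lemma}
\begin{proof}
The error $e:=u_A-\ub$ vanishes on $\partial\Omega$ and satisfies $|e|\leq C\sigma^2$ on $A$. The function $\ub$ is of class $C^{1,1}$ near $\Lambda$, and the truncation error is $O(h^2)$ where $s>h$. Hence
\[|\Delta_he|\leq C\big({\bf 1}_{\{s\leq h\}}+h^2\big)\quad\mbox{in }\Omega_h\setminus A.\]
We claim that $\beta:=((h-s)^+)^2$ satisfies $\Delta_h\beta\geq\frac12{\bf 1}_{\{s\leq h\}}$ on $\{s>-\sigma\}$. For $h=0$ this holds almost everywhere, because $\beta$ is of class $C^{1,1}$ there and $\Delta\beta=2+2s\Delta s$ on $\{-\sigma<s<0\}$.

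For $h>0$ the claim is clear at nodes with $s>h$, where $\beta$ attains its minimum. At any other node $y$ with $s(y)>-\sigma$, put $\tau:=h-s(y)\in[0,\sigma+h]$ and let $a$ run through the $2n$ numbers $s(y)-s(y\pm he_j)$. We have
\[((\tau+a)^+)^2\geq\tau^2+2\tau a+(a^+)^2,\qquad\sum a=O(h^2),\qquad\sum(a^+)^2=h^2+O(h^3).\]
Therefore $\Delta_h\beta(y)\geq1-C(\sigma+h)\geq\frac12$, and the claim is proved.

Now consider
\[\Psi:=C'\big(2(\sigma+2h)^2-\min\{\beta,(\sigma+2h)^2\}+h^2(n-|x|^2)\big).\]
The minimum equals $\beta$ in $\Omega_h\setminus A$ and at the neighboring nodes. For large $C'$ we thus have $-\Delta_h\Psi\geq|\Delta_he|$ in $\Omega_h\setminus A$, and $\Psi\geq|e|$ on $A$ and on $\partial\Omega$. The maximum principle, in its weak form if $h=0$, gives $|e|\leq\Psi$.
\end{proof}

\begin{theorem}\label{ThExpl}
Let Assumption \ref{AssReg} hold and let $q\in(1,4/3)$. There are constants $\bar R,C>0$, independent of $h\geq0$, such that for $\sqrt h\leq R_0\leq\bar R$ and $\norm{v_0-\ub}_\infty\leq R_0^3$ the iterates of Algorithm \ref{AlgExpl} satisfy
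\[\norm{v_{k+1}-\ub}_\infty\leq C\max\big\{R_0^{\,4q^k},h^2\big\}\quad\forall k\geq0.\]
In particular, for $h=0$ the method converges with r-order at least $q$. For $h>0$ it reaches the error $Ch^2$ after $O(\log\log(1/h))$ linear solves.
\end{theorem}
\begin{proof}
Assume that $\norm{v_k-\ub}_\infty\leq r_k^3$, which is true for $k=0$. The width $R$ in step 2 satisfies $r_k\leq R\leq2r_k$, and $h\leq r_k^2$. For small $\bar R$, Lemma \ref{LemTest} and Lemma \ref{LemQuad} with $\sigma=CR^2$ yield $\norm{v_{k+1}-\ub}_\infty\leq Cr_k^4$. We reduce $\bar R$ so that $C\bar R^{4-3q}\leq1$. Then $Cr_k^4\leq r_k^{3q}\leq r_{k+1}^3$, and the assertion follows by induction.
\end{proof}

\section{Conclusion}
The directional form of semismoothness$^*$ holds for a unilateral constraint in $H^1$ at every point of the graph, and its proof rests on the continuity of the lattice operations. What the plain active-set method lacks in function space is compactness of the error directions. An approximation step on a fixed family of patches supplies it, and superlinear convergence follows for coercive elliptic systems without any condition on the contact set.

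Our quantitative results have a narrower scope. The mesh-independent rate is proved only for M-matrices, and so it does not cover discretized elasticity. The method with linear solves only is local and needs a smooth free boundary. Whether these restrictions can be removed, and whether friction can be included, remains open.

\end{document}
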